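# Universum Learning Can Encode Any Kernel and Any Prior for Multiclass SVM

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much prior knowledge a Universum can supply to the multiclass Universum SVM (MU-SVM) with a fixed Gaussian kernel. In every dimension $d\ge2$, a finite Universum placed arbitrarily far from the data can turn this kernel into any continuous positive semidefinite kernel, up to scale and to any accuracy. On a finite domain, polynomially many distinct points in any prescribed small ball suffice. Consequently, for every prior on a finite class of classifiers on such a domain, a Universum chosen in advance makes MU-SVM attain the Occam error bound of that prior. For some classes this reduces the number of labels exponentially compared with an SVM using any kernel.

## 1 Introduction

A classifier trained on few labeled samples depends heavily on prior knowledge. This knowledge is usually expressed through a kernel, a regularizer or a distribution over classifiers. Vapnik [2] proposed expressing it through data instead. The learner receives a *Universum*, a collection of inputs that belong to none of the classes, and prefers decision functions that are undecided on them. Weston et al. [3] turned this proposal into a binary SVM. Dhar, Ramakrishnan, Cherkassky and Shah [1] gave the multiclass formulation MU-SVM, and observed that its benefit varies with the choice of Universum. The proposal raises a basic question: *can a Universum express everything that a kernel or a prior can?*

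Earlier theory follows two directions. The first identifies the effect of a given Universum. For linear models, special Universa reproduce $\ell_2$ and $\ell_1$ regularizers [3]. Sinz et al. [4], in the work closest to ours, showed that a hard Universum projects the feature space and so replaces the kernel by a reduced kernel. The second direction bounds the error for a given Universum, through spans, the Natarajan dimension or Rademacher complexity [1, 5, 6]. To our knowledge, neither direction determines which reduced kernels can occur, or which classes become learnable. The difficulty is that the Gaussian feature space has infinite dimension, while each Universum sample has only $d$ coordinates.

Gaussian kernels are known to transmit information over long distances, so that remote observations can make the conditional variance very small [8, 9]. We show that the shape of the remaining covariance is unconstrained. Our contributions are the following.

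1. The rescaled reduced kernels of the Gaussian kernel are dense among all continuous kernels. On finite domains, polynomially many points suffice.
2. Gaussian MU-SVM can simulate MU-SVM with any other kernel and any other Universum, at $\Delta=0$.
3. With a suitable Universum, MU-SVM attains the Occam bound of any prior. A lower bound shows that a polynomial number of Universum points is necessary for this.

Our constructions draw on flat limits of kernels [10, 11], limits of coalescing interpolation nodes [12], and interpolation on hyperplane arrangements [13]. The analysis of learning uses Occam's razor [14] and the idea of output codes [15]. The lower bound adapts the counting argument of [16].

Section 2 recalls MU-SVM. Section 3 states the universality theorems, and Section 4 gives their consequences for generalization. Section 5 concludes. Proofs and two complementary results are in the appendices.

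## 2 Multiclass Universum SVM

Let $(x_i,y_i)_{i=1}^n$ be training samples, with $x_i$ in a compact set $\mathcal X\subset\mathbb R^d$ and $y_i\in[L]=\{1,\dots,L\}$, $L\ge2$. For $v\in\mathbb R^L$, define the Crammer–Singer loss [7] and the Universum loss by

$$\mathcal L(y,v)=\max_l\,(v_l+\mathbb 1[l\ne y])-v_y,\qquad \operatorname{osc}(v)=\max_l v_l-\min_l v_l .$$

Given a kernel $G$ and a Universum $\mathcal U$, MU-SVM [1, eq. (2)] solves

$$\min_{f=(f_1,\dots,f_L)}\ \frac12\sum_l\|f_l\|_G^2+C\sum_{i=1}^n\mathcal L(y_i,f(x_i))+C^*\sum_{u\in\mathcal U}\big[\operatorname{osc}f(u)-\Delta\big]_+ . \tag{1}$$

It predicts $\arg\max_l f_l(x)$, with ties broken by a fixed rule. All our positive results use $\Delta=0$, one of the values selected in the experiments of [1].

The Universum is a finite list and may contain repetitions. Its *size* is its number of distinct points. A repeated point is a single sample with a larger weight, which the solver in [1] already allows.

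All kernels are real and positive semidefinite. The letter $K$ denotes the Gaussian kernel, and *Gaussian MU-SVM* means (1) with $G=K$. By rescaling the inputs, we take

$$K(x,x')=\exp(-\|x-x'\|^2/2).$$

## 3 Universality of the Universum

### 3.1 Kernels produced by a Universum

**Definition 1 (Reduced kernel [4]).** For a finite set $Z\subset\mathbb R^d$, let

$$K^Z(x,x')=K(x,x')-K(x,Z)\,K(Z,Z)^{-1}K(Z,x').$$

This is the reproducing kernel of the functions that vanish on $Z$. It is also the covariance of the squared-exponential Gaussian process conditioned on its values on $Z$.

**Theorem 1.** *Let $d\ge2$, let $G$ be a continuous kernel on a compact set $\mathcal X\subset\mathbb R^d$, and let $\varepsilon>0$. For every bounded set $B$ there are a finite set $Z$ disjoint from $B$ and a number $\tau>0$ such that*

$$\sup_{x,x'\in\mathcal X}|\tau K^Z(x,x')-G(x,x')|\le\varepsilon .$$

**Proof.** See Appendix A.1.

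The factor $\tau$ is absorbed by $C$ and $C^*$. The set $Z$ has two parts. The first makes each additional polynomial degree much more expensive, so that only finitely many directions remain relevant. The second is a nearly degenerate interpolation set, which selects these directions and their weights.

Appendix B.1 shows that the theorem fails for $d=1$, and for Matérn kernels in every dimension.

### 3.2 Size of the Universum

On a finite domain, a different construction gives a polynomial size bound that does not depend on $d$.

**Definition 2.** Let $r\ge2$. A finite set $\mathcal X$ and a ball $B$ have *scale $r$* if the points of $\mathcal X$ are at mutual distance at least $1/r$, the radius of $B$ is $1/r$, and $\mathcal X\cup B$ lies in a ball of radius $r$.

**Theorem 2.** *There is an absolute constant $c$ with the following property. Let $d\ge2$, let $\mathcal X=\{x_1,\dots,x_N\}$ and $B$ have scale $r$, and let $0<\varepsilon\le1$. For every positive semidefinite $N\times N$ matrix $G$ with $G_{ii}\le1$, there are $Z\subset B$ and $\tau>0$ such that*

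$$|Z|\le(Nr/\varepsilon)^c,\qquad \max_{i,j}|\tau K^Z(x_i,x_j)-G_{ij}|\le\varepsilon .$$

**Proof.** See Appendix A.2.

### 3.3 Simulation of other machines

A *target machine* is problem (1) with $\Delta=0$, constants $C_0,C_0^*>0$, abstract Universum points $a_1,\dots,a_J$, and any continuous kernel $G$ on the disjoint union of $\mathcal X$ and $\{a_1,\dots,a_J\}$.

For $J=0$ this is the multiclass SVM with an arbitrary kernel. For $L=2$, taking the feature vectors of the $a_j$ to be coordinate vectors gives the $\ell_1$-penalized SVM over any finite dictionary, with an arbitrarily small ridge term.

**Theorem 3.** *Let $d\ge2$. Fix a target machine, an integer $n_0$ and $\varepsilon>0$. There are a Universum and constants $C,C^*$ such that, for every training set in $\mathcal X$ of size at most $n_0$, the solution $f$ of Gaussian MU-SVM and the solution $f^0$ of the target machine satisfy*

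$$\max_l\sup_{x\in\mathcal X}|f_l(x)-f^0_l(x)|\le\varepsilon .$$

*The Universum can be chosen outside any given bounded set. If $|\mathcal X|=N$, and $\mathcal X$ and a disjoint ball $B$ have scale $r$, it can instead be chosen inside $B$, with size polynomial in $N,r,J,n_0,C_0,C_0^*,\max G$ and $1/\varepsilon$.*

**Proof.** See Appendix A.3.

## 4 Generalization Results

### 4.1 Learning with a prior

Let $H$ be a finite class of continuous maps $\mathcal X\to[L]$. When $\mathcal X$ is finite, every map is allowed. Let $\pi$ be a probability distribution on $H$.

**Theorem 4.** *Let $d\ge2$ and fix $n_0$. There are a Universum and constants $C,C^*$ with the following property. Let $P$ be any distribution on $\mathcal X$, let $h^*\in H$, $n\le n_0$ and $0<\delta<1$. Train Gaussian MU-SVM on $n$ independent samples from $P$ labeled by $h^*$. Then, with probability at least $1-\delta$, its prediction $\hat y$ satisfies*

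$$P\big(\hat y(x)\ne h^*(x)\big)\le\frac8n\left(\ln\frac1{\pi(h^*)}+L+\ln\frac2\delta\right). \tag{2}$$

*The Universum can be placed in either of the two ways in Theorem 3. In the second case its size is polynomial in $N,r,|H|,2^L$ and $n_0$.*

**Proof.** See Appendix A.4.

The Universum is chosen before $P$, $h^*$ and the sample. Bound (2) involves neither the dimension nor any margin or kernel norm of $h^*$, and the number of classes enters only additively.

### 4.2 SVM versus MU-SVM

**Theorem 5.** *There is $c>0$ such that, for all large $N$, every set of $N$ points carries a class $H$ of at most $N$ binary classifiers with the following property. Choose any kernel and any Universum of size $m\ge0$ without seeing the labels, and any $C,C^*,\Delta$. If $n+m\le cN$, then for some $h^*\in H$ the expected error of (1) under the uniform distribution is at least $1/3$.*

**Proof.** See Appendix A.5.

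Table 1 summarizes the comparison for this class on a domain of polynomial scale.

**Table 1.** Labels needed for error below $1/4$ with probability $0.99$.

| Kernel | Universum size | Labels |
|---|---|---|
| any, even one designed for $H$ | $0$ | $\Omega(N)$ |
| any, even one designed for $H$ | at most $cN/2$ | $\Omega(N)$ |
| Gaussian | $N^{O(1)}$ | $O(\log N)$ |

Choosing a Universum for the Gaussian kernel is thus at least as expressive as choosing a kernel, and sometimes exponentially more efficient in labels.

## 5 Conclusions

We showed that, for Gaussian MU-SVM in dimension at least two, a Universum can take the place of an arbitrary kernel and can deliver the error bound of an arbitrary prior. This gives a precise affirmative form of Vapnik's proposal.

The results concern expressive power. Our Universa are designed, and we make no claim about naturally collected ones. The polynomial bounds count distinct points. They do not cover $C$, $C^*$, the multiplicities or the numerical precision, all of which are very large in our constructions. A large $C$ is unavoidable for targets of large kernel norm, because comparison with $f=0$ gives $\sum_l\|f_l\|_K^2\le2Cn$. It remains open which priors can be encoded at moderate precision.

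## A Proofs

Let $\mathcal F$ be the Fock space [17] of entire functions $F=\sum_\alpha F_\alpha x^\alpha$ with real coefficients and

$$\|F\|^2=\sum_\alpha\alpha!\,F_\alpha^2=\pi^{-d}\int_{\mathbb C^d}|F(z)|^2e^{-|z|^2}dz<\infty .$$

Its reproducing kernel is $e^{x\cdot y}$. Write $\mathsf K[\mathcal V]$ for the kernel of a closed subspace $\mathcal V$, and $\mathcal F_Z$ for the subspace vanishing on $Z$. For any choice of origin,

$$K^Z(x,y)=e^{-(\|x\|^2+\|y\|^2)/2}\,\mathsf K[\mathcal F_Z](x,y). \tag{3}$$

We repeatedly use the identity

$$\sum_{i,j}a_ia_j\mathsf K[\mathcal V](x_i,x_j)=\sup\Big\{\Big(\sum_ia_iF(x_i)\Big)^2:\ F\in\mathcal V,\ \|F\|\le1\Big\}. \tag{4}$$

In particular, changing the norm by a uniform factor $1+o(1)$ changes $\mathsf K(x,y)$ by $o(\mathsf K(x,x)+\mathsf K(y,y))$.

We write $\mathcal P_D$ for the polynomials of degree at most $D$. A set is *unisolvent* for $\mathcal P_D$ if evaluation on it is a bijection. A *form* is a homogeneous polynomial.

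### A.1 Proof of Theorem 1

Put $\nu=(1,2,\dots,2)\in\mathbb N^d$, so that $|\nu|\ge3$. For a set $Y$ unisolvent for $\mathcal P_D$, with interpolation operator $I_Y$, define

$$Q_Y(x,y)=\sum_{|\alpha|=D+1}(2\nu)^{-\alpha}\,(x^\alpha-I_Yx^\alpha)(y^\alpha-I_Yy^\alpha).$$

By (3), the theorem follows from the next two lemmas, applied to the kernel $e^{(\|x\|^2+\|y\|^2)/2}G(x,y)$.

**Lemma 1.** *The kernel $Q_Y$ is a uniform limit on $\mathcal X^2$ of kernels $\tau\mathsf K[\mathcal F_{Y\cup Z}]$, with $\tau>0$ and $Z$ finite and disjoint from $B$.*

**Proof.** For a large integer $k$, choose distinct $r_1,\dots,r_k\in[k^{3/4},2k^{3/4}]$ and put

$$p_k(x)=\prod_{j=1}^k\big(1-x^{2\nu}/r_j^2\big).$$

Since $\sum r_j^{-2}\le k^{-1/2}$, we have $p_k\to1$ locally uniformly. The real zero set $\Sigma_k$ of $p_k$ therefore avoids $B\cup Y$ for large $k$.

*Step 1: multiples of $p_k$.* Let $\mathcal M\subset\mathcal F$ be the subspace of functions divisible by $x^{2k\nu}$. If $\alpha\ge2j\nu$, then $\alpha!/(\alpha-2\nu)!$ is a product of at least six factors, each at least $j$. So for $0\le s\le k$, division by $x^{2s\nu}$ maps $\mathcal M$ into $\mathcal F$ with norm at most

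$$\big((k-s)!/k!\big)^3\le(e/k)^{3s}.$$

Define $\Theta:\mathcal M\to\mathcal F$ by $\Theta(x^{2k\nu}h)=h\prod_j(x^{2\nu}-r_j^2)$. The $s$-th elementary symmetric function of the $r_j^2$ is at most $(4k^{5/2})^s/s!$. Expanding the product gives

$$\|\Theta F-F\|\le\big(\exp(4e^3k^{-1/2})-1\big)\|F\|. \tag{5}$$

*Step 2: the range of $\Theta$ is $\mathcal F_{\Sigma_k}$.* One inclusion is clear. Let $F\in\mathcal F_{\Sigma_k}$. By (5), for large $k$ the map $\Theta$ followed by projection onto $\mathcal M$ is invertible. After subtracting an element of the range, we may thus assume $F\perp\mathcal M$.

Write $F=\sum_\beta x^\beta q_\beta(x^\nu)$, where $\beta$ runs over the multi-indices with $\beta\not\ge\nu$. Since $F\perp\mathcal M$, each $q_\beta$ is a univariate polynomial of degree less than $2k$.

Substitute $x_1=c\,(x_2\cdots x_d)^{-2}$ with $c=\pm r_j$. The result is a Laurent series that converges on $(\mathbb C\setminus\{0\})^{d-1}$ and vanishes at all real points, so its coefficients vanish. Different $\beta$ give different Laurent monomials, because no two of them differ by a multiple of $\nu$. Hence $q_\beta(\pm r_j)=0$ for all $j$, and $F=0$.

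*Step 3: the kernel.* By Steps 1 and 2, the elements of $\mathcal F_{\Sigma_k}$ are the functions $p_kh$ with $\sum_\alpha w_\alpha h_\alpha^2<\infty$, where

$$w_\alpha=\frac{(\alpha+2k\nu)!}{(2k\nu)!}.$$

This sum equals $\|p_kh\|^2$ up to a constant depending on $k$ and a uniform factor $1+o(1)$. We have $w_\alpha\ge k^{|\alpha|}$ always, and $w_\alpha\sim(2\nu)^\alpha k^{|\alpha|}$ for fixed $\alpha$.

The function $p_kh$ also vanishes on $Y$ exactly when

$$h=\sum_{|\alpha|>D}h_\alpha(x^\alpha-I_Yx^\alpha).$$

The coefficients of $I_Yx^\alpha$ are at most $c_Y^{|\alpha|}$ in absolute value, for a constant $c_Y$. By Cauchy–Schwarz,

$$\sum_{|\alpha|\le D}w_\alpha h_\alpha^2=O(1/k)\sum_{|\alpha|>D}w_\alpha h_\alpha^2 .$$

Up to a constant and the relative error described after (4), the kernel of $\mathcal F_{Y\cup\Sigma_k}$ is therefore

$$p_k(x)p_k(y)\sum_{|\alpha|>D}w_\alpha^{-1}(x^\alpha-I_Yx^\alpha)(y^\alpha-I_Yy^\alpha).$$

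Multiplied by $k^{D+1}$, this converges to $Q_Y$ uniformly on $\mathcal X^2$.

Finally, fix $k$ and take increasing finite sets $Z$ whose union is dense in $\Sigma_k$. The projections onto $\mathcal F_{Y\cup Z}$ converge strongly to the projection onto $\mathcal F_{Y\cup\Sigma_k}$. The functions $e^{x\cdot(\cdot)}$, $x\in\mathcal X$, form a compact subset of $\mathcal F$, so the kernels converge uniformly. ∎

**Lemma 2.** *Every continuous kernel on $\mathcal X$ is a uniform limit of kernels $\tau Q_Y$, where $\tau>0$ and $Y$ is unisolvent for some $\mathcal P_D$ and disjoint from $B$.*

**Proof.** By a partition of unity and the Weierstrass theorem, it suffices to treat finite sums $\sum_iu_i(x)u_i(y)$ with $u_i\in\mathcal P_{D_0}$, $D_0\ge1$. Put $q=\dim\mathcal P_{D_0}$ and $D=2q-1$.

*Step 1: an approximating space.* Choose generic $b_1,\dots,b_{2q}\in\mathbb R^d$ and set $\ell_j(x)=1-s\,b_j\cdot x$ for small $s>0$. Genericity ensures two things:

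- the points $b_1,\dots,b_q$ are unisolvent for $\mathcal P_{D_0}$;
- the hyperplanes $\{\ell_j=0\}$ cut the plane $E=\mathbb R^2\times\{0\}$ in pairwise crossing lines, no three concurrent.

For small $s$, all these hyperplanes are at positive distance from $B$. Define

$$g_j=\prod_{i\le2q,\ i\ne j}\ell_i\quad(j\le q),\qquad S=\operatorname{span}(g_1,\dots,g_q)\subset\mathcal P_D .$$

The $g_j$ are independent, as restriction to the hyperplanes shows.

For $|\alpha|\le D_0$, choose weights $\lambda_j$ with $\sum_{j\le q}\lambda_jb_j^\beta=\mathbb 1[\beta=\alpha]$ for all $|\beta|\le D_0$. Then, uniformly on $\mathcal X$,

$$s^{-|\alpha|}\sum_j\lambda_j/\ell_j=\frac{|\alpha|!}{\alpha!}x^\alpha+O(s),\qquad\prod_i\ell_i=1+O(s).$$

So for small $s$ the $u_i$ are as close as we wish to elements of $S$. Fix such an $s$. It remains to approximate $g(x)^\top\Xi\,g(y)$ for an arbitrary positive definite $q\times q$ matrix $\Xi$.

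*Step 2: a degenerate interpolation set.* Let $\mathcal A$ be the union of the hyperplanes $\{\ell_{q+a}=0\}$, $a\le q$, and the flats $\{\ell_i=\ell_j=0\}$, $i<j\le q$.

The polynomials in $\mathcal P_D$ that vanish on $\mathcal A$ are exactly those in $S$. Indeed, such a polynomial is $u\prod_a\ell_{q+a}$, where $\deg u\le q-1$ and $u$ vanishes on the flats. On $\{\ell_j=0\}$, the polynomial $u$ is then a constant multiple of $\prod_{i\le q,\,i\ne j}\ell_i$. Subtracting these $q$ multiples leaves a polynomial of degree at most $q-1$ that vanishes on $q$ hyperplanes, and so is zero.

Let $\Lambda_a=E\cap\{\ell_{q+a}=0\}$, with unit direction $v_a$. On $\Lambda_a$ mark its $2q-1$ crossings and two further points, $D+2$ points in all. Let $\rho_a$ be the divided difference on these points. It annihilates $\mathcal P_D$, all its weights are nonzero, and $\rho_a(F)=F(v_a)$ for forms $F$ of degree $D+1$.

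The $\rho_a$ are a basis of the linear relations among evaluations of $\mathcal P_D$ at the marked points. To see this, delete one non-crossing point from each $\Lambda_a$. Then $\Lambda_a$ retains $D-a+2$ points outside $\Lambda_1,\dots,\Lambda_{a-1}$. Arbitrary values there are attained by $\ell_{q+1}\cdots\ell_{q+a-1}$ times a polynomial of degree at most $D-a+1$. By induction on $a$, the retained evaluations are independent.

Now add points of $\mathcal A$ one at a time, each raising the rank of the evaluation map, until its null space is $S$. No new relation appears. The resulting set $Y_0$ has $(\dim\mathcal P_D-q)+q=\dim\mathcal P_D$ points.

*Step 3: perturbation.* Let $y_{aj}=\Lambda_a\cap\{\ell_j=0\}$ for $a,j\le q$. At this point $\nabla g_j\ne0$, while $\nabla g_i=0$ for $i\ne j$. Move each $y_{aj}$ by $\eta\,\xi_{aj}$, with $\xi_{aj}\in\mathbb R^d$, to obtain a set $Y_\eta$. Its evaluation map on $\mathcal P_D$ is $e_0+\eta e_1+O(\eta^2)$. If $\omega_{aj}\ne0$ is the weight of $y_{aj}$ in $\rho_a$, then

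$$M_{aj}:=\rho_a(e_1g_j)=\omega_{aj}\,\nabla g_j(y_{aj})\cdot\xi_{aj}.$$

So $M$ can be any invertible matrix.

Write elements of $\mathcal P_D$ as $\eta^{-1}g^\top c+u$, with $u$ in a fixed complement of $S$. In these coordinates, evaluation on $Y_\eta$ converges to $(c,u)\mapsto e_1(g^\top c)+e_0u$. Applying $(\rho_a)_a$ to this vector gives $Mc$, so the limit map is injective, hence bijective. Thus $Y_\eta$ is unisolvent for small $\eta>0$, and for each form $F$ of degree $D+1$,

$$\eta\,I_{Y_\eta}F\longrightarrow g^\top M^{-1}(F(v_a))_{a\le q}.$$

It follows that

$$\eta^2Q_{Y_\eta}(x,y)\longrightarrow g(x)^\top M^{-1}\Gamma M^{-\top}g(y),\qquad\Gamma_{ab}=\sum_{|\alpha|=D+1}(2\nu)^{-\alpha}v_a^\alpha v_b^\alpha .$$

The matrix $\Gamma$ is positive definite, because evaluations at $q$ pairwise non-parallel vectors are independent on forms of degree at least $q-1$. Take $M=\Gamma^{1/2}\Xi^{-1/2}$. ∎

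### A.2 Proof of Theorem 2

The Universum will lie near a small copy of an arrangement of lines. It forces a function to vanish to high order in several directions, and imposes chosen linear relations on the leading coefficients.

By an *arrangement* we mean $R\ge2$ pairwise non-parallel lines $\lambda_\ell(t)=b_\ell+tv_\ell$ in $\mathbb R^d$, with $\|v_\ell\|=1$ and no three lines concurrent.

**Lemma 3.** *Let $j\ge R-1$. Polynomials of degree at most $j$ on the lines of an arrangement that agree at the crossings are the restrictions of one element of $\mathcal P_j$.*

**Proof.** For each crossing, multiply $R-2$ affine functions, one vanishing on each remaining line and none vanishing at that crossing. The product vanishes at all other crossings. Subtracting multiples of these products, we may assume that the data vanish at all crossings. By linearity, we may also assume that they are nonzero on only one line $\ell$.

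Suppose that $\sigma$ lines cross $\ell$. For each, take an affine function that vanishes on it but not identically on $\ell$. The datum on $\ell$ is the product of these functions and a polynomial of degree at most $j-\sigma$.

Each of the other $R-1-\sigma$ lines is skew to $\ell$. So there are affine functions that vanish on it and restrict to $1$ and to $t$ on $\ell$. Hence $t^i$ has an extension that vanishes on all the skew lines and has degree at most $\max(i,R-1-\sigma)$. For $i\le j-\sigma$ this is at most $j-\sigma$, as required. ∎

Divide the lines into *sources*, indexed by $i$, and *checks*, indexed by $a$. Fix integers $R\le k_i<T$ and put $k_a=T$. Fix real numbers $A_{ai}$, equal to zero unless lines $a$ and $i$ cross. Let $c_\ell(F)$ be the coefficient of $t^{k_\ell}$ in $F(tv_\ell)$, and define

$$\mathcal V=\Big\{F\in\mathcal F:\ t^{k_\ell}\text{ divides }F(tv_\ell)\text{ for all }\ell,\quad c_a(F)=\sum_iA_{ai}c_i(F)\text{ for all }a\Big\}.$$

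**Lemma 4.** *There are sets $Z_\delta$ of at most $R(T+1)$ points, shrinking to the origin as $\delta\to0$, such that $\mathsf K[\mathcal F_{Z_\delta}](x,y)\to\mathsf K[\mathcal V](x,y)$ for all $x,y\in\bigcup_\ell\mathbb Rv_\ell$.*

**Proof.** Mark $k_\ell$ points on line $\ell$, including all its crossings. Let $p_\ell(t)$ be the monic polynomial with these roots. On each check $a$, mark one more point $\lambda_a(t_a^*)$. Let $Y$ be the set of marked points, and let $\rho_a$ be the divided difference on the $T+1$ marked points of check $a$.

By Lemma 3, evaluation maps $\mathcal P_T$ onto $\mathbb R^Y$. It maps $\mathcal P_{T-1}$ onto the vectors annihilated by all the $\rho_a$.

Suppose that source $i$ crosses check $a$ at $y_{ai}=\lambda_i(t_{ai})$, and let $\omega_{ai}\ne0$ be the weight of this point in $\rho_a$. Define $\xi_{ai}$ by

$$-\omega_{ai}\,\xi_{ai}\,p_i'(t_{ai})=A_{ai}. \tag{6}$$

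Move each $y_{ai}$ to $\lambda_i(t_{ai}+\xi_{ai}\delta^{T-k_i})$. Call the resulting set $Y_\delta$, and put $Z_\delta=\delta Y_\delta$. We compare the suprema in (4).

*Upper bound.* Let $F_\delta\in\mathcal F_{Z_\delta}$ have norm at most one and converge weakly to $F$ along a sequence $\delta\to0$. We show that $F\in\mathcal V$.

All derivatives converge locally uniformly. So any $j$-th divided difference of $t\mapsto F_\delta(\delta\lambda_\ell(t))$ at bounded nodes equals

$$\delta^j\big([t^j]F(tv_\ell)+o(1)\big). \tag{7}$$

On source $i$ this function has $k_i$ zeros, so $t^{k_i}$ divides $F(tv_i)$. Newton's interpolation formula and (7) give

$$F_\delta(\delta y_{ai})=\delta^T\big(-\xi_{ai}\,p_i'(t_{ai})\,c_i(F)+o(1)\big).$$

At the remaining marked points of a check, the function $F_\delta(\delta\,\cdot)$ vanishes. All $T+1$ values on check $a$ are thus $O(\delta^T)$. For $j<T$, (7) now shows that $t^T$ divides $F(tv_a)$. For $j=T$, (6) and (7) give $c_a(F)=\sum_iA_{ai}c_i(F)$.

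*Lower bound.* For $F\in\mathcal V$, the homogeneous parts of degree less than $R$ vanish on all the lines $\mathbb Rv_\ell$. Removing them keeps $F$ in $\mathcal V$ and does not increase its norm. Truncation above any degree exceeding $T$ also preserves $\mathcal V$. So it suffices to approximate, by elements of $\mathcal F_{Z_\delta}$, a polynomial $F=\sum_{j\ge R}F_j\in\mathcal V$, where $F_j$ is a form of degree $j$.

There is $U_j\in\mathcal P_j$ with degree-$j$ part $F_j$ such that

$$U_j(\lambda_\ell(t))=F_j(v_\ell)\,t^{j-k_\ell}p_\ell(t)\quad\text{for all }\ell,$$

where the right side is zero if $j<k_\ell$. Indeed, the differences between the right sides and the restrictions of $F_j$ have degree at most $j-1$ and agree at the crossings, so Lemma 3 applies.

The polynomial $U^\delta(x)=\sum_j\delta^jU_j(x/\delta)$ tends to $F$. Its vector of values on $Z_\delta$ is $\delta^T(e+o(1))$, where $e\in\mathbb R^Y$ has entries

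$$e(y_{ai})=\xi_{ai}\,p_i'(t_{ai})\,c_i(F),\qquad e(\lambda_a(t_a^*))=p_a(t_a^*)\,c_a(F),$$

and is zero elsewhere. The weight of $\lambda_a(t_a^*)$ in $\rho_a$ is $1/p_a(t_a^*)$. So (6) gives

$$\rho_a(e)=c_a(F)-\sum_iA_{ai}c_i(F)=0 .$$

Hence $e=V|_Y$ for some $V\in\mathcal P_{T-1}$. Evaluation of $\mathcal P_T$ on $Y$ is onto and $Y_\delta\to Y$. Therefore there are $V_\delta\in\mathcal P_T$, with $V_\delta\to V$, such that $U^\delta(x)-\delta^TV_\delta(x/\delta)$ vanishes on $Z_\delta$. The subtracted term tends to zero because $V$ has no terms of degree $T$. ∎

We now prove Theorem 2. Below, "poly" denotes a quantity bounded by an absolute power of $Nr/\varepsilon$. Put $\beta=c_0\varepsilon/N$, where $c_0$ is a small absolute constant.

*Step 1: the arrangement.* Take a two-dimensional disc of radius $\varrho=1/(2r)$ concentric with $B$. The points of the disc within distance $w$ of a given line cover area at most $4w\varrho$. So some point of the disc is at distance at least $\varrho/(2N^2)$ from every $x_i$ and from every line through two of them.

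Make this point the origin and write $x_i=r_iv_i$ with $\|v_i\|=1$. Then $1/\mathrm{poly}\le r_i\le2r$, and the angles between the lines $\mathbb Rv_i$ are at least $1/\mathrm{poly}$.

Fix a plane. Among $4N$ equally spaced line directions in it, choose $2N$ that make an angle of at least $\pi/(8N)$ with every $\mathbb Rv_i$. Draw lines in the plane with these directions, no three concurrent. Take $N$ of them as checks and the other $N$ as *auxiliary sources*.

For each $i$, add a *data source* with direction $v_i$ through a point of the $i$-th check. Choosing these points successively, we avoid triple crossings, since each existing crossing excludes at most one position. We obtain an arrangement with $R=3N$, in which check $i$ crosses data source $i$ and all auxiliary sources.

*Step 2: equalizing magnitudes.* For an integer $k\ge16r^2$, put

$$\mu_i(j)=e^{-r_i^2/2}r_i^j/\sqrt{j!},\qquad\mu=\min_i\mu_i(k).$$

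Let $n_i$ be the least $j\ge k$ with $\mu_i(j)\le\mu$. For $j\ge k$, each step at least halves $\mu_i(j)$. Hence

$$n_i\le k\cdot\mathrm{poly},\qquad 1\le\mu/\mu_i(n_i)\le\sqrt{n_i}/r_i .$$

So for some $k'\le\mathrm{poly}\cdot\log k$ and each $i$, there are distinct $s_{i1},\dots,s_{ik'}\in(0,\varrho)$ with

$$\mu_i(n_i)\prod_j(1+s_{ij}/r_i)=2\mu . \tag{8}$$

Fix $k=\mathrm{poly}$ large enough that

$$\max(k',3N)\le\frac k2,\quad\Big(1+\sqrt{2/k}\Big)^{k'}\le1+\beta,\quad\frac r{\sqrt k}\le\beta,\quad3N\max_{\ell\ne\ell'}|v_\ell\cdot v_{\ell'}|^{k/2}\le\beta .$$

Set $k_i=n_i-k'$ on data sources, $k_\ell=k$ on auxiliary sources, and $T=1+\max_in_i$. On auxiliary sources and checks put $n_\ell=k_\ell$, with no numbers $s_{\ell j}$.

*Step 3: nearly orthonormal coordinates.* Let $\mathcal W$ consist of those $F\in\mathcal F$ for which, on every line,

$$\varphi_\ell(t):=F(tv_\ell)=t^{k_\ell}\prod_j(t+s_{\ell j})\,h_\ell(t)$$

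with $h_\ell$ entire. Put $\psi_\ell=t^{n_\ell}h_\ell$ and $w_\ell(F)=\sqrt{n_\ell!}\,h_\ell(0)$. Univariate functions carry the univariate Fock norm. The integral formula shows that $\|\psi_\ell\|$ is finite. We need three estimates.

(a) In each degree $j\ge k/2$, the unit vectors $(v_\ell\cdot x)^j/\sqrt{j!}$ have Gram matrix within $\beta$ of the identity in operator norm. Their inner products with $F$ are $\sqrt{j!}\,[t^j]\varphi_\ell$. Therefore $\sum_\ell\|\varphi_\ell\|^2\le(1+\beta)\|F\|^2$. Conversely, any $(\varphi_\ell)$ without terms of degree below $k/2$ comes from some $F$ with $\|F\|^2\le(1-\beta)^{-1}\sum_\ell\|\varphi_\ell\|^2$.

(b) We have $\varphi_\ell=\prod_j(1+s_{\ell j}/t)\,\psi_\ell$. Division by $t$ has norm at most $\sqrt{2/k}$ on functions without terms of degree below $k/2$. So $\|\varphi_\ell-\psi_\ell\|\le\beta\|\psi_\ell\|$.

(c) We have $|w_\ell|\le\|\psi_\ell\|$, with equality when $h_\ell$ is constant. On a data source, (8) gives $e^{-r_i^2/2}F(x_i)=2\mu\sqrt{n_i!}\,h_i(r_i)$. By Cauchy–Schwarz,

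$$\big|\sqrt{n_i!}\,h_i(r_i)-w_i\big|\le\|\psi_i\|\Big(\sum_{j\ge1}(r_i^2/k)^j\Big)^{1/2}=O(\beta)\|\psi_i\| .$$

Split $w=(w^{\rm data},w^{\rm aux},w^{\rm check})\in\mathbb R^{3N}$. The three estimates show that, for $F\in\mathcal W$,

$$\|w(F)\|\le(1+O(\beta))\|F\|,\qquad\Big\|\Big(\frac{e^{-r_i^2/2}F(x_i)}{2\mu}\Big)_{i\le N}-w^{\rm data}(F)\Big\|=O(\beta)\|F\| . \tag{9}$$

Taking the $h_\ell$ constant, they also show that every $w\in\mathbb R^{3N}$ equals $w(F)$ for some $F\in\mathcal W$ with $\|F\|\le(1+O(\beta))\|w\|$.

*Step 4: choosing the relations.* Let $\Sigma=(G+\frac\varepsilon2I)/(N+1)$, so that $0\prec\Sigma\prec I$. Choose a square matrix $\Psi$ and $\zeta>0$ with

$$\Psi\Psi^\top+\zeta^2I=(\Sigma^{-1}-I)^{-1}.$$

On $\mathcal W$, each $c_\ell$ is a fixed nonzero multiple of $w_\ell$. The crossings provided by Step 1 therefore allow us to choose $A$ so that $\mathcal V\cap\mathcal W$ is defined, within $\mathcal W$, by

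$$w^{\rm data}=\Psi w^{\rm aux}+\zeta\,w^{\rm check}.$$

Under this relation, the least value of $\|w\|^2$ with $w^{\rm data}=z$ is

$$\|z\|^2+z^\top(\Psi\Psi^\top+\zeta^2I)^{-1}z=z^\top\Sigma^{-1}z .$$

Define the matrix

$$\widehat\Sigma_{ij}=(2\mu)^{-2}e^{-(r_i^2+r_j^2)/2}\,\mathsf K[\mathcal V\cap\mathcal W](x_i,x_j).$$

By (4) and Step 3, $(a^\top\widehat\Sigma a)^{1/2}=(a^\top\Sigma a)^{1/2}+O(\beta)\|a\|$ for all $a$. By polarization, $\widehat\Sigma_{ij}=\Sigma_{ij}+O(\beta)$.

The space $\mathcal V\cap\mathcal W$ consists of the elements of $\mathcal V$ that vanish on $Z'=\{-s_{ij}v_i\}\subset B$. Evaluations on $Z'$ are independent on $\mathcal V$, since by (a) the restrictions $\varphi_\ell$ can be arbitrary polynomial multiples of $t^{T+1}$. So the Schur complement with respect to $Z'$ is continuous along the limit in Lemma 4.

Take $Z=Z_\delta\cup Z'$ and $\tau=(N+1)/(2\mu)^2$. By (3),

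$$|\tau K^Z(x_i,x_j)-G_{ij}|\le\varepsilon/2+O(N\beta)+o(1)\qquad(\delta\to0).$$

For small $c_0$ and $\delta$, this is at most $\varepsilon$ and $Z\subset B$. Finally, $|Z|\le3N(T+1)+Nk'=\mathrm{poly}$. ∎

### A.3 Proof of Theorem 3

Place $a_1,\dots,a_J$ at distinct points of the permitted region, outside $\mathcal X$. In the finite case, space them equally along the middle half of a diameter of $B$. Apply Theorem 1 to $\mathcal X\cup\{a_j\}$. In the finite case, apply Theorem 2 instead, after normalizing $G$, with scale $2r(J+1)$ and a smaller ball inside $B$. For any $\eta>0$ this gives $G'=\tau K^Z$ with $|G'-G|\le\eta$ everywhere.

*Replacing $G$ by $G'$ changes the solution little.* Let $f^0$ and $f'$ be the solutions of the target machine with kernels $G$ and $G'$. The optimality conditions give $f^0=\sum_p\alpha_pG(p,\cdot)$. Here $p$ runs over the training and Universum samples, and $-\alpha_p\in\mathbb R^L$ is a subgradient of the corresponding weighted loss at $f^0(p)$. Define $\alpha'$ in the same way. Both $\|\alpha\|_1$ and $\|\alpha'\|_1$ are at most $W=2(n_0C_0+JC_0^*)$.

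Subgradients are monotone, so $\sum_p\langle\alpha_p-\alpha'_p,\,f^0(p)-f'(p)\rangle\le0$. This gives

$$\langle\alpha-\alpha',G(\alpha-\alpha')\rangle\le\langle\alpha-\alpha',(G'-G)\alpha'\rangle\le2W^2\eta .$$

Consequently

$$|f^0_l(x)-f'_l(x)|\le W\sqrt{2\eta\,G(x,x)}+W\eta .$$

This is at most $\varepsilon$ for an inverse-polynomial $\eta$.

*Gaussian MU-SVM computes $f'$ exactly.* Let the Universum contain each $a_j$ once and each point of $Z$ exactly $M$ times. Put $C=\tau C_0$ and $C^*=\tau C_0^*$, and let $f$ solve (1).

Both losses are unchanged when a common function is added to all the $f_l$. So $\sum_lf_l=0$, and hence $|f_l(z)|\le\operatorname{osc}f(z)$. Put $\sigma=\sum_{z\in Z}\operatorname{osc}f(z)$.

Project each $f_l$ onto the functions that vanish on $Z$. This does not increase its norm, and it changes its values by at most $c_Z\sigma$, where $c_Z$ depends only on $Z$. The loss on $Z$ falls by $\tau C_0^*M\sigma$, and the other losses rise by at most $\tau Wc_Z\sigma$. If $M>Wc_Z/C_0^*$, optimality forces $\sigma=0$.

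On functions that vanish on $Z$, objective (1) is $\tau$ times the objective of the target machine with kernel $\tau K^Z$. Hence $f=f'$. ∎

**Remark.** Algorithm 1 of [1] uses one slack per class for each Universum sample. At $\Delta=0$ its loss is $\rho(v)=\sum_k(\max_lv_l-v_k)$. This loss is convex, shift invariant, $2L$-Lipschitz and at least $\operatorname{osc}(v)$, so the proof above applies to it. Moreover $\rho(v)+\rho(-v)=L\operatorname{osc}(v)$. Including the feature vector of each $a_j$ with both signs therefore extends Theorems 3 and 4 to that algorithm, with an extra polynomial factor in $L$.

### A.4 Proof of Theorem 4

*The target machine.* Discard all $h$ with $\ln(1/\pi(h))>n_0$, since (2) is trivial for them. For each pair $b=(h,A)$ with $A\subset[L]$, let $b(x)=1$ if $h(x)\in A$, and $b(x)=-1$ otherwise. Put

$$\kappa_b=\ln\frac1{\pi(h)},\qquad\kappa^*=\ln\frac1{\pi(h^*)},\qquad\theta=\frac1{100n_0^2L^2},\qquad\eta=\frac\theta{3L}.$$

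For $f=v_0+\sum_bv_b\,b(x)$ with $v_0,v_b\in\mathbb R^L$, write $o_b=\operatorname{osc}(v_b)$ and minimize

$$\frac\eta2\Big(\|v_0\|^2+\sum_b\|v_b\|^2\Big)+3\sum_i\mathcal L(y_i,f(x_i))+\sum_b(1+\theta\kappa_b)\,o_b . \tag{10}$$

After division by $\eta$, this is a target machine. Its features are $(1,(b(x))_b)$, and its Universum consists of the coordinate vectors $e_b$ scaled by $1+\theta\kappa_b$. Apply Theorem 3 with $\varepsilon=0.01$. This gives the claims on location and size. Below, $f$ is the minimizer of (10).

*An upper bound on (10).* Let $S$ be the set of observed labels, $s=|S|$ and $a=\lfloor s/2\rfloor$. Put

$$\Lambda=\frac{s(s-1)}{2a(s-a)}\le2,$$

with $\Lambda=0$ if $s=1$. Take $v_0=-\mathbb 1_{[L]\setminus S}$, take $v_{(h^*,A)}=\Lambda\binom sa^{-1}\mathbb 1_A$ for each $a$-element subset $A\subset S$, and set all other $v_b$ to zero.

A random such $A$ separates two given labels of $S$ with probability $1/\Lambda$. So every training sample has margin exactly one against the other observed labels. Its margin against unobserved labels is at least one. The quadratic term is at most $5\eta L/2\le\theta$. Hence the minimum of (10) is at most

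$$\Lambda+\theta(2\kappa^*+1). \tag{11}$$

*Most of the weight is on consistent splits.* Let $\xi=\max_i\mathcal L(y_i,f(x_i))$, and define

$$E=\sum_bo_b-\Lambda+2\xi,\qquad B_b=\Big\{y\in S:\ v_{b,y}>\tfrac12\big(\max_lv_{b,l}+\min_lv_{b,l}\big)\Big\}.$$

Call $b$ *good* if, for every $i$, we have $b(x_i)=1$ exactly when $y_i\in B_b$. Otherwise call it *bad*.

Suppose $s\ge2$. Select one training input $x_y$ for each label $y\in S$, and put $B'_b=\{y\in S:b(x_y)=1\}$. Summing the margins over ordered pairs of labels in $S$ cancels $v_0$ and gives

$$s(s-1)(1-\xi)\le\sum_b\ 2\sum_{y\in B'_b}\ \sum_{y'\in S\setminus B'_b}(v_{b,y}-v_{b,y'}).$$

The term indexed by $b$ is at most $2a(s-a)o_b$. If $B'_b\ne B_b$, it is smaller than this by at least $o_b$. Indeed, either its double sum is empty, or one of its differences is at most $o_b/2$. Therefore

$$\sum_{b:\,B'_b\ne B_b}o_b\le2a(s-a)\Big(\sum_bo_b-\Lambda(1-\xi)\Big)\le\frac{L^2}2E .$$

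Every training sample occurs in one of $n$ such selections. Thus $E\ge0$ and $\sum_{b\text{ bad}}o_b\le nL^2E/2$. Both statements are immediate when $s=1$.

Comparing (10) with (11) gives

$$E+\xi+\theta\sum_b\kappa_bo_b\le\theta(2\kappa^*+1)\le\frac{0.03}{n_0L^2}.$$

It follows that

$$\xi\le0.01,\qquad\sum_bo_b\le2.01,\qquad\sum_b\kappa_bo_b\le2\kappa^*+1,\qquad\sum_{b\text{ bad}}o_b\le0.015 . \tag{12}$$

*The test error.* Suppose that Gaussian MU-SVM misclassifies $x$, and that $y=h^*(x)\in S$. Then $f_y(x)-f_l(x)\le0.02$ for some $l\ne y$. At a training input $x_y$ with label $y$, the same difference is at least $0.99$. Hence

$$2\sum_{b:\,b(x)\ne b(x_y)}o_b\ge0.97 .$$

By (12), the good $b$ in this sum have total weight at least $0.47$. For each of them, $x$ lies in $D(b,B_b)$, where

$$D(b,B')=\big\{x:\ \mathbb 1[b(x)=1]\ne\mathbb 1[h^*(x)\in B']\big\}.$$

Markov's inequality gives

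$$P(\hat y\ne h^*)\le P(h^*(x)\notin S)+\frac1{0.47}\sum_{b\text{ good}}o_b\,P(D(b,B_b)). \tag{13}$$

A fixed set of probability $p$ contains no training input with probability at most $e^{-np}$. For good $b$, the set $D(b,B_b)$ contains no training input, and neither does $\{h^*\notin S\}$. Take a union bound over triples $(h,A,B')$ with weights $\pi(h)4^{-L}$, and another over the subsets of $[L]$. With probability at least $1-\delta$,

$$P(D(b,B_b))\le\frac{\kappa_b+L\ln4+\ln(2/\delta)}n\ \text{ for all good }b,\qquad P(h^*(x)\notin S)\le\frac{L\ln2+\ln(2/\delta)}n .$$

Substituting these bounds and (12) into (13) yields

$$n\,P(\hat y\ne h^*)\le4.3\,\kappa^*+2.2+6.7\,L+5.3\ln(2/\delta).$$

Since $L\ge2$, this implies (2). ∎

### A.5 Proof of Theorem 5

We use Warren's theorem in the following form [18]: $p$ real polynomials of degree at most $2$ in $t\le p$ variables have at most $(16ep/t)^t$ sign patterns in $\{-,0,+\}^p$.

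An $N\times N$ matrix of rank at most $D$ is a product of two matrices with $2ND$ entries in total. For $D\le N/2$, such matrices therefore have at most $(8eN/D)^{2ND}$ sign patterns.

By Hoeffding's inequality, a uniformly random $N\times N$ matrix of binary labels agrees with a fixed label matrix in at least two thirds of its entries with probability at most $e^{-N^2/18}$. Take $D=\lfloor cN\rfloor$, where $c$ is so small that $2c\ln(8e/c)<1/18$. Then some label matrix differs, in more than one third of its entries, from the predictions of every matrix of rank at most $D$. Let its rows form $H$.

Fix the training inputs. For every target, the function $f_1-f_2$ obtained from (1) lies in the span of the kernel functions at the training and Universum points. This space does not depend on the labels, and its dimension is at most $n+m\le D$. So the error, averaged over the rows, exceeds $1/3$. Averaging over the training inputs completes the proof. ∎

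## B Additional Results

### B.1 The roles of the dimension and the kernel

**Proposition 1.** *Theorem 1 fails for $d=1$. It also fails in every dimension if $K$ is replaced by a Matérn kernel.*

**Proof.** Let $d=1$ and $\mathcal X=[-1,1]$, and let $Z$ avoid $\mathcal X$. Any $x,y\in\mathcal X$ occupy the same position relative to the ordered set $Z$. With rows and columns in increasing order,

$$K^Z(x,y)=\frac{\det K(Z\cup\{x\},Z\cup\{y\})}{\det K(Z,Z)}.$$

All ordered minors of the univariate Gaussian kernel are positive [19]. So $K^Z>0$ on $\mathcal X^2$, and the kernel $G(x,y)=xy$ cannot be approximated.

The Hilbert space of a Matérn kernel is a Sobolev space with an equivalent norm. Take a smooth function that equals one on $\mathcal X$ and has compact support in a bounded neighborhood $B$ of $\mathcal X$. Multiplication by it is a bounded operator, whose range vanishes on every $Z$ outside $B$. By (4),

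$$cK\preceq K^Z\preceq K\quad\text{on }\mathcal X,$$

with $c>0$ independent of $Z$. If $\mathcal X$ has at least two points, the constant kernel $1$ therefore cannot be approximated. ∎

### B.2 Histograms of projections

In [1], a Universum is assessed through the histogram of its projections onto the ordinary SVM decision functions. In the worst case this histogram does not determine its effect.

**Proposition 2.** *Let $d\ge2$ and let $\mathcal X$ be finite. Fix a training set that contains every label, and any $h:\mathcal X\to[L]$ that agrees with it. Every ball disjoint from $\mathcal X$ contains a Universum for which Gaussian MU-SVM, with suitable $C$ and $C^*$, predicts $h$ on all of $\mathcal X$.*

**Proof.** Use the target machine with $J=0$ and $G(x,x')=\mathbb 1[h(x)=h(x')]$. On $h^{-1}(y)$ its solution is the constant vector that minimizes $\frac12\|v\|^2+C_0n_y\mathcal L(y,v)$, where $n_y\ge1$ is the number of samples with label $y$. A small positive multiple of $e_y$ does better than $v=0$. So the minimizer has $\mathcal L(y,v)<1$, and its unique largest coordinate is $y$. Apply Theorem 3 with a small $\varepsilon$, shrinking the ball if necessary. ∎

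As the ball shrinks, the projections of all these Universa onto a given SVM model converge to the same single value. Their predictions on the test points are nevertheless arbitrary.
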